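# Aggregate expert error without labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to aggregate binary advice from $n$ conditionally independent experts whose sensitivities and specificities are unknown. The optimal error may be exponentially small, so we ask for guarantees that are multiplicative. Our main result is a polynomial-time learner that sees $m$ unlabeled items and assumes nothing about the experts' accuracies. Its error is within a factor $e^{O(1+n/m)}$ of the best error available to an agent who knows every parameter, when that agent's answers are flipped at rate $O(1/m)$ and one answer per item is withheld. None of these three allowances can be dropped. For parameters bounded away from $0$ and $1$, it follows that $\Theta(n)$ items are necessary and sufficient to come within a constant factor of the optimal error, with or without labels. The factor tends to $1$ when $m/n\to\infty$ and the optimal error vanishes.

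## 1 Introduction

An item has a label $Y\in\{0,1\}$, with $\mathbb P(Y=1)=\theta$. A committee of $n$ experts reports answers $X\in\{0,1\}^n$, which are independent given $Y$. Expert $i$ has sensitivity $\psi_i\in[0,1]$ and specificity $\eta_i\in[0,1]$. Thus $X$ has law $P=\bigotimes_i P_i$ on class $1$ and $Q=\bigotimes_i Q_i$ on class $0$, where $P_i=\mathrm{Ber}(\psi_i)$ and $Q_i=\mathrm{Ber}(1-\eta_i)$.

A rule $f$ has error $\mathrm{err}(f)=\mathbb P(f(X)\ne Y)$. The least possible error is
$$
\mathrm{opt}=\sum_x\min\{\theta P(x),(1-\theta)Q(x)\}.
$$
Kontorovich and Avital (2025) bound this quantity from both sides, and name finite-sample guarantees for the unsupervised spectral approach as future work. We take up that problem in a strong form: how close to $\mathrm{opt}$, *in ratio*, can one get from the experts' answers on $m$ independent items, with no labels?

**Motivation.** A committee is valuable because its error is tiny, often far below $1/m$. An additive guarantee such as $\mathrm{opt}+O(n/m)$ says nothing on that scale, and a guarantee on the exponent alone allows an unbounded ratio. Committees may also mix guessers, contrarians, one-sided experts and nearly infallible ones, so we want a result that covers all values of $\psi,\eta$.

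**Definitions.** We write $\bar p=1-p$, use $\wedge$ for the pointwise minimum, and put $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$.

Suppose an adversary who sees $(X,Y)$ may withhold one answer. The least error of a deterministic rule is then
$$
\mathrm{opt}^-=\min\{\theta P(A^c)+\bar\theta Q(B^c)\},
$$
where the minimum is over $A,B\subseteq\{0,1\}^n$ at Hamming distance at least $2$. Here $A$ and $B$ are the inputs on which the rule says $1$ and $0$, respectively, whatever is withheld.

For $\tau\in[0,\frac12]$, flipping every answer independently with probability $\tau$ gives the committee
$$
P_i^\tau=(1-2\tau)P_i+\tau,\qquad Q_i^\tau=(1-2\tau)Q_i+\tau .
$$
We denote its two optimal errors by $\mathrm{opt}_\tau$ and $\mathrm{opt}^-_\tau$.

**Remark.** Unlabeled data cannot reveal which class is called $1$. We therefore measure $\mathrm{err}_\pm(f)=\min\{\mathrm{err}(f),\mathrm{err}(1-f)\}$. One fresh labeled item identifies the better of $f$ and $1-f$, except with probability $\mathrm{err}_\pm(f)$.

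## 2 Background and related work

For known parameters and balanced accuracies $\pi_i=(\psi_i+\eta_i)/2$, Kontorovich and Avital (2025) proved
$$
\mathrm{opt}\le\sqrt{\theta\bar\theta}\,\prod_i2\sqrt{\pi_i\bar\pi_i}. \tag{1}
$$
The total variation between product measures has since been determined up to constants (Avital et al., 2026; Smirnov, 2026). This does not determine a small $\mathrm{opt}$, which corresponds to total variation close to $1$.

The problem with unknown parameters goes back to Dawid and Skene (1979). Berend and Kontorovich (2015) gave guarantees for symmetric experts and labeled data. Parisi et al. (2014) and Jaffe et al. (2015) estimated the accuracies spectrally, without labels. Zhang et al. (2014) analyzed a spectral start followed by EM, assuming confusion probabilities bounded below and well-conditioned groups of experts.

Two results are closest to ours.

- Gao et al. (2016) attain the optimal exponent, that is, error $\mathrm{opt}^{1-o(1)}$, under regularity conditions and given a sufficiently accurate preliminary estimate.
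- Zhou and Li (2018) attain the Bayes error up to a constant in the related stochastic block model. They assume bounded ratios between the parameters and evaluate the Bayes error by normal approximation.

For Gaussian mixtures, Ndaoud (2022) determined how the ratio of dimension to sample size affects recovery. We know of no earlier multiplicative guarantee that holds for arbitrary experts.

Several of our tools are borrowed. Letting some features label the data for the others is co-training (Blum and Mitchell, 1998). Chaudhuri and Rao (2008) split the coordinates at random, and Bonald and Combes (2017) start from a highly correlated pair of experts. We use the $\ell_1$ principal component of McCoy and Tropp (2011), which avoids trimming in the spirit of Guédon and Vershynin (2016).

## 3 Main results

We start with labeled data, where the basic argument is simplest. The *add-one estimate* of a probability, from $N$ occurrences in $m$ trials, is $(N+1)/(m+2)$.

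**Theorem 1.** *Let $\hat P_i,\hat Q_i$ be the add-one estimates from $m$ items of each class, and let $\hat f(x)=\mathbf 1[\theta\hat P(x)\ge\bar\theta\hat Q(x)]$. For all $\theta,\psi,\eta$,*
$$
\mathbb E\,\mathrm{err}(\hat f)\le 2e^{n/m}\,\mathrm{opt}_{1/(m+2)} .
$$

Our main theorem says that, up to constants, losing all the labels costs no more than losing one answer per item.

**Theorem 2.** *For every $\theta_0\in(0,\frac12]$ there are constants $C_1,C_2$ and a randomized polynomial-time learner with the following property. Let $\theta\in[\theta_0,\bar\theta_0]$, let $\psi,\eta\in[0,1]^n$ be arbitrary, let $m\ge C_2\log^3(2n)$, and put $\tau=C_1/m$. From $m$ unlabeled items, the learner outputs a rule that satisfies, with probability at least $0.9$,*
$$
\mathrm{err}_\pm(\hat f)\le e^{C_2(1+n/m)}\,\mathrm{opt}^-_\tau . \tag{2}
$$
*If $\mathrm{opt}^-_\tau\le m^{-2}$, then (2) holds with $\mathrm{opt}_\tau$ in place of $\mathrm{opt}^-_\tau$.*

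The theorem needs no separation or identifiability condition, and most experts may be worse than chance. Its last sentence says that once errors are rare enough, no answer needs to be withheld.

We always have $\mathrm{opt}^-_\tau\le\mathrm{opt}_\tau/\tau$ (Lemma 9). Hence every upper bound for known parameters yields an unsupervised guarantee. For example, (1) gives
$$
\mathrm{err}_\pm(\hat f)\le e^{C_2(1+n/m)}\,\tau^{-1}\prod_i2\sqrt{\pi_i\bar\pi_i+\tau}.
$$

Under the customary boundedness assumption, the learner competes with $\mathrm{opt}$ itself.

**Theorem 3.** *In the setting of Theorem 2, suppose all $\psi_i,\eta_i\in[\varepsilon,\bar\varepsilon]$. With probability at least $0.9$,*
$$
\mathrm{err}_\pm(\hat f)\le C\varepsilon^{-1}e^{Cn/(\varepsilon m)}\,\mathrm{opt},\qquad C=C(\theta_0).
$$
*If $\theta_0,\varepsilon$ are fixed, $m/n\to\infty$ and $\mathrm{opt}\to0$, then with probability at least $0.9$,*
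$$
\mathrm{err}_\pm(\hat f)\le(1+o(1))\,\mathrm{opt}.
$$

**Tightness and counterexamples.** Each of the three allowances in (2) is needed. The first two are needed even with labels.

**Theorem 4.** *Let $\theta=\frac12$.*

*(a) There is $c>0$ such that the following holds for $n\ge400$ and $m\ge1$. For every learner given $m$ labeled items, some committee with parameters in $[\frac13,\frac23]$ has, with probability at least $\frac12$,*
$$
\mathrm{err}_\pm(\hat f)\ge ce^{cn/m}\,\mathrm{opt}^-_\tau\quad\text{for all }\tau\le\tfrac1{20}.
$$

*(b) For every $s>1$ there are $n$ and $R_m\to\infty$ such that, for every learner given $m\ge2$ labeled items, some committee of $n$ experts has $\mathrm{err}_\pm(\hat f)\ge R_m\,\mathrm{opt}^-_{m^{-s}}$ with probability at least $0.49$.*

*(c) Let $\varepsilon\in(0,\frac12]$. For every learner given any number of unlabeled items, some committee of two experts has $\mathrm{err}_\pm(\hat f)\ge\varepsilon/2$ with probability at least $\frac12$, while $\mathrm{opt}_\tau\le\tau$ and $\mathrm{opt}^-_\tau\le\varepsilon+2\tau$.*

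By Theorems 3 and 4(a), the sample size needed for a bounded ratio is $\Theta(n)$ when $\varepsilon\le\frac13$ is fixed. Part (b) shows that the flip rate in Theorem 2 has the optimal power of $m$. Our constants are large, and we do not determine the optimal dependence on $\theta_0$.

**Algorithmic aspects.** The learner has two parameters, an absolute constant $K$ and a small $\kappa=\kappa(\theta_0)$. It divides the sample into $K+8$ batches of size $b=\lfloor m/(K+8)\rfloor$ and puts $r=\lfloor\theta_0b/4\rfloor$. Each operation below uses fresh batches.

A *score* is a function $S:\{0,1\}^n\to\mathbb R$. Suppose $S$ ignores the experts in a set $J$. To *train $J$ with $S$*, sort a batch by $S$, breaking ties by index. Then, for each $i\in J$, form the add-one estimate of $P_i$ from the $r$ highest items and that of $Q_i$ from the $r$ lowest.

1. Find a set $I$ and scores $S_I,S_{I^c}$ that depend only on the experts in $I$ and $I^c$, respectively.

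   (a) Call $x_i$ and $1-x_i$ *literals*. Consider pairs of literals of different experts whose empirical means lie in $[\theta_0/2,1-\theta_0/2]$. Take the pair with the least empirical disagreement rate. If that rate is at most $\kappa$, use the two literals as the scores, with $I$ consisting of the first expert.

   (b) Otherwise, let $N_i$ count the pairs, among $b$ pairs of items, on which expert $i$ gives two different answers. Put $\hat d_i=(N_i+1)/(b+1)$. From $b$ further pairs form $\Delta_j=(X^{(j)}-X'^{(j)})/\sqrt{\hat d}$, dividing coordinatewise. Find a unit vector $w$ that attains at least half the maximum, over unit vectors, of
   $$F(w)=\frac1b\sum_j|\langle w,\Delta_j\rangle|.$$
   Choose $I$ uniformly at random, and put $S_J(x)=\sum_{i\in J}w_ix_i/\sqrt{\hat d_i}$ for $J=I,I^c$.

2. Train $I$ with $S_{I^c}$ and $I^c$ with $S_I$. Call the estimates $\check P_i,\check Q_i$.

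3. Assign the experts independently and uniformly to groups $J_1,\dots,J_K$. Train $J_g$ with
   $$T_g(x)=\sum_{i\notin J_g}\log\frac{\check P_i(x_i)}{\check Q_i(x_i)}.$$
   Call the estimates $\hat P_i,\hat Q_i$.

4. Let $\hat\theta$ be the fraction of a batch with $T_1\ge0$, clipped to $[\theta_0,\bar\theta_0]$. Output $\hat f(x)=\mathbf 1[\hat\theta\hat P(x)\ge(1-\hat\theta)\hat Q(x)]$.

Only the running time of Step 1(b) needs comment. We have $b\max F=\max_{z\in\{\pm1\}^b}\|\sum_jz_j\Delta_j\|_2$. By Nesterov (1998), semidefinite programming with random rounding finds signs on which a given positive semidefinite quadratic form is, in expectation, at least $2/\pi$ of its maximum. A constant number of repetitions reaches a quarter of the maximum with probability $0.999$. We then take $w$ proportional to $\sum_jz_j\Delta_j$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We compare the learned rule with the optimal one at each point $x$, so that $\mathrm{opt}$ never has to be evaluated. Put $\tau=1/(m+2)$ and $\lambda=(m+2)/(m+1)$. Then $\mathbb E\hat Q_i=Q_i^\tau$ and $P_i\le\lambda P_i^\tau$, while Lemma 8 gives $\mathbb E[P_i/\hat P_i]\le\lambda$.

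All the estimates are independent. By Markov's inequality,
$$
\theta P(x)\,\mathbb P(\hat f(x)=0)\le\theta P(x)\wedge\bar\theta\,\mathbb E\frac{P(x)\hat Q(x)}{\hat P(x)}\le\lambda^n\big(\theta P^\tau(x)\wedge\bar\theta Q^\tau(x)\big).
$$
The same bound holds for $\bar\theta Q(x)\,\mathbb P(\hat f(x)=1)$. Sum over $x$. ∎

### 4.2 Proof of Theorem 2

Fix $C_1$ so that $\tau=C_1/m\ge2/r$. Taking $C_2$ large makes $b$ large and ensures $\tau\le\frac14$. Then
$$
p+\tau\le e^{4\tau}\big((1-2\tau)p+\tau\big),\qquad p\ge0. \tag{3}
$$

The letters $C,c$ denote positive constants depending only on $\theta_0$. They do not depend on the constants $\zeta,\kappa,M,C_2$, which are chosen in that order. An event holds *typically* if it has probability at least $0.999$ given the earlier steps. We invoke fewer than $100$ such events.

Put $\rho_i=\rho(P_i^\tau,Q_i^\tau)\ge\sqrt\tau$, and number the experts so that $\rho_1\le\rho_2\le\cdots$. Define
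$$
L=\sum_{i\ge2}\log\frac1{\rho_i},\qquad h_i=1-\rho_i,\qquad H=\sum_ih_i\le L+1 .
$$
By Lemma 9(b),
$$
\mathrm{opt}^-_\tau\ge\tfrac12\theta_0e^{-2L}. \tag{4}
$$
We measure a score by its inversion probability
$$
u(S)=(P\otimes Q)\{(x,x'):S(x)\le S(x')\}.
$$

The proof rests on three lemmata. The first carries the argument of Theorem 1 over to imperfectly sorted items.

**Lemma 5.** *Train $J$ with $S$, obtaining $\hat P_i,\hat Q_i$. Suppose the top $r$ items include $\beta r$ of class $0$, and the bottom $r$ include $\alpha r$ of class $1$. Call $\gamma=\alpha+\beta$ the impurity.*

*(a) For $t>0$, we have $\mathbb P(\gamma>t\,u(S))\le C/t+2e^{-\theta_0b/8}$.*

*(b) Condition on the labels of the batch and on the answers outside $J$. Then the estimates are independent over $i\in J$. If $\gamma\le\frac12$, then pointwise*
$$
\mathbb E\big[P_i\hat Q_i/\hat P_i\big]\le e^{4\tau}\big(\bar\gamma Q_i^\tau+\gamma P_i^\tau\big),
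$$
*and likewise with $P$ and $Q$ exchanged.*

**Proof.** (a) Except with probability $2e^{-\theta_0b/8}$, each class has at least $2r$ items. Each class-$0$ item in the top $r$ then outranks at least $r$ class-$1$ items, and a similar statement holds at the bottom. So at least $\gamma r^2/2$ pairs are inverted. The expected number of inverted pairs is at most $b^2u(S)$, and Markov's inequality applies.

(b) The conditioning fixes the sorted order and leaves the answers in $J$ independent. The mean frequencies at the top and bottom are
$$
\tilde P=\bar\beta P_i+\beta Q_i,\qquad\tilde Q=\bar\alpha Q_i+\alpha P_i .
$$
Fix an answer with $P_i>0$, the other case being trivial. The difference $\tilde P-\tilde Q=\bar\gamma(P_i-Q_i)$ has the sign of $P_i-Q_i$. Hence
$$
\frac{P_i\tilde Q}{\tilde P}=\tilde Q+\beta(P_i-Q_i)\frac{\tilde Q}{\tilde P}\le\tilde Q+\beta(P_i-Q_i)=\bar\gamma Q_i+\gamma P_i .
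$$
By Lemma 8 and $P_i\le2\tilde P$,
$$
\mathbb E\frac{P_i\hat Q_i}{\hat P_i}\le\frac{P_i(r\tilde Q+1)}{(r+1)\tilde P}\le\bar\gamma Q_i+\gamma P_i+\frac2r .
$$
Now use (3). ∎

The second lemma says that Step 1 finds scores whose quality is tied to that of the second-best expert.

**Lemma 6.** *Given $\zeta>0$, take $\kappa$ small enough and then $M,C_2$ large enough. If $L\ge M(1+n/m)$, then outside a bounded number of atypical events, and after possibly exchanging the names of the classes,*
$$
u(S_I),\,u(S_{I^c})\le\zeta\rho_2^{4/3}.
$$

**Proof.** By Bernstein's inequality and a union bound, the following typically holds in Step 1(a). Every empirical mean is within $\theta_0/4$ of the truth. Moreover, the true and empirical disagreement rates of every pair satisfy
$$
\hat D\le2D+\lambda,\qquad D\le2\hat D+\lambda,\qquad\lambda=C\log(2n)/m .
$$
Since $m\ge C_2\log^3(2n)$, we may assume $\lambda\le\frac\kappa2\tau^{2/3}\le\frac\kappa2\rho_2^{4/3}$.

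Put $\delta_i=\psi_i-\bar\eta_i$. One literal of expert $i$ differs from $Y$ with probability at most $1-|\delta_i|$. By (10), applied to the flipped expert, $1-|\delta_i|\le2\rho_i^2$. So if $\rho_2^2\le\kappa/16$, experts $1$ and $2$ supply an eligible pair with $\hat D\le8\rho_2^2+\lambda\le\kappa$, and branch (a) is taken.

*Branch (a).* Whether or not $\rho_2^2\le\kappa/16$, the selected pair has $\hat D\le\min\{\kappa,16\rho_2^2\}+\lambda$. Therefore
$$
D\le15\kappa^{1/3}\rho_2^{4/3}.
$$
Let $p_y,q_y$ be the means of the two literals on class $y$. Then
$$
\max\{p_y\wedge\bar p_y,\ |p_y-q_y|\}\le p_y\bar q_y+\bar p_yq_y\le D/\theta_0 .
$$
So $p_y$ and $q_y$ lie within $2D/\theta_0$ of a common $e_y\in\{0,1\}$. The unconditional means lie in $[\theta_0/4,1-\theta_0/4]$, which forces $e_0\ne e_1$ when $\kappa$ is small. Name the classes so that $e_y=y$. Both literals then have $u\le4D/\theta_0$, which is at most $\zeta\rho_2^{4/3}$ for small $\kappa$.

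*Branch (b).* Here $\rho_2^2>\kappa/16$. Put $\sigma=\sqrt{1+n/m}$. Since $1-\rho\ge\rho\log(1/\rho)$,
$$
H\ge\rho_2L\ge\sqrt\kappa M\sigma^2/4 .
$$
Let $d_i=2\operatorname{Var}X_i$, so that $N_i\sim\mathrm{Bin}(b,d_i)$. Call $i$ *bad* if $\hat d_i<d_i/2$, and put $Z=\sum_{i\text{ bad}}d_i^2/\hat d_i$. By the binomial lower-tail bound,
$$
\mathbb EZ\le(b+1)\sum_id_i^2e^{-bd_i/8}\le Cn/m .
$$
Lemma 8 gives $\mathbb E[d_i/\hat d_i]\le1$. So typically
$$
Z\le C\sigma^2,\qquad\sum_i\frac{d_i}{\hat d_i}\le Cn,\qquad\sum_ih_i\frac{\hat d_i}{\mathbb E\hat d_i}\le CH .
$$

Fix such a $\hat d$, and define the signal and the noise of a fresh item by
$$
v_i=\frac{\delta_i}{\sqrt{\hat d_i}},\qquad\xi_i=\frac{X_i-\mathbb E[X_i\mid Y]}{\sqrt{\hat d_i}} .
$$
For the signal, note that
$$
h_i\le\frac{\delta_i^2}{\min_x(P_i^\tau(x)+Q_i^\tau(x))}\le\frac{\delta_i^2}{d_i/4+2\tau}\le\frac{4\delta_i^2}{\mathbb E\hat d_i}.
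$$
Cauchy–Schwarz now gives $H^2\le4\|v\|_2^2\cdot CH$, and hence
$$
\|v\|_2\ge c\kappa^{1/4}\sqrt M\,\sigma . \tag{5}
$$

The $\xi_i$ are uncorrelated, with $\mathbb E\xi_i^2\le d_i/(2\hat d_i)$ and $\mathbb E|\xi_i|\le d_i/\sqrt{\hat d_i}$. Use the second of these bounds on the bad coordinates and the first on the rest. This gives
$$
\mathbb E|\langle a,\xi\rangle|\le1+\sqrt Z\le C\sigma\qquad\text{whenever }\|a\|_2\le1. \tag{6}
$$
Also $\mathbb E\|\xi\|_2^2\le Cn$. Since $d_i\ge2\theta\bar\theta|\delta_i|$, the same split gives $\|v\|_\infty\le C\sigma$.

We have $\Delta_j=(Y^{(j)}-Y'^{(j)})v+\xi^{(j)}-\xi'^{(j)}$. Put
$$
G=\sup_{\|a\|_2=1}\frac1b\sum_j|\langle a,\xi^{(j)}-\xi'^{(j)}\rangle| .
$$
Symmetrization, contraction and (6) yield $\mathbb EG\le C\sigma+C\sqrt{n/b}\le C\sigma$. So typically $G\le C\sigma$, and the fraction $q$ of pairs with unequal labels is at least $\theta_0/2$.

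For every unit vector $a$, the value $F(a)$ is within $G$ of $q|\langle a,v\rangle|$. Hence, by (5) and for large $M$,
$$
|\langle w,v\rangle|\ge\tfrac12\|v\|_2-\frac{3G}{2q}\ge\tfrac13\|v\|_2 .
$$
Name the classes so that $\langle w,v\rangle>0$. Over the choice of $I$, the sum $\sum_{i\in I}w_iv_i$ has mean $\langle w,v\rangle/2$ and variance at most $\|v\|_\infty^2$. By Chebyshev's inequality, this sum and its counterpart for $I^c$ typically both exceed $\|v\|_2/8$.

These two sums are the gaps between the class means of $S_I$ and of $S_{I^c}$. Conditioning on a class multiplies the bound (6) by at most $1/\theta_0$. So by Markov's inequality, both scores have
$$
u\le C\sigma/\|v\|_2\le C\kappa^{-1/4}M^{-1/2}.
$$
For large $M$, this is at most $\zeta(\kappa/16)^{2/3}\le\zeta\rho_2^{4/3}$. ∎

The third lemma shows where the withheld answer comes from. It tolerates an impurity as large as $e^{-1.1L}$, although the target error may be as small as $e^{-2L}$.

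**Lemma 7.** *Let $Q'=\bigotimes_i(\bar\gamma_iQ_i^\tau+\gamma_iP_i^\tau)$, where $0\le\gamma_i\le\gamma:=e^{-1.1L}$. If $L$ exceeds an absolute constant, then $\|P^\tau\wedge Q'\|_1\le C\,\mathrm{opt}^-_\tau$.*

**Proof.** We drop the superscript $\tau$. Let $A,B$ attain $\mathrm{opt}^-_\tau$. Then $\|P\wedge Q'\|_1\le P(A^c)+Q'(A)$.

Call $i$ *heavy* if $P_i(x)>2Q_i(x)$ for some $x$, and *light* otherwise. For heavy $i$ and that $x$,
$$
\mathrm{TV}(P_i,Q_i)=P_i(x)-Q_i(x)\le\frac{\sqrt2+1}{\sqrt2-1}\Big(\sqrt{P_i(x)}-\sqrt{Q_i(x)}\Big)^2\le12h_i .
$$
Let $Q''$ be the product measure that agrees with $Q'$ on heavy coordinates and with $Q$ on light ones. Couple $Q''$ and $Q$ optimally in each coordinate. The two samples differ in two or more places with probability at most $(12\gamma H)^2$. Since $A$ and $B$ are at distance at least $2$,
$$
Q''(A)\le Q(B^c)+(12\gamma H)^2 .
$$

For light $i$, put $g_i=P_i/Q_i-1\in[-1,1]$. Under $Q_i$ it has mean zero, and
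$$
\mathbb Eg_i^2=\sum_x\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\big(1+\sqrt{P_i/Q_i}\big)^2\le12h_i .
$$
The density of $Q'$ with respect to $Q''$ is $R=\prod_{i\text{ light}}(1+\gamma_ig_i)$. Use $1+t\le e^t\le1+t+t^2$ for $|t|\le1$. When $p\gamma\le1$, this gives
$$
\mathbb E_{Q''}R^p\le\exp\Big(p^2\gamma^2\sum_{i\text{ light}}\mathbb Eg_i^2\Big). \tag{7}
$$
For $p=2L+1$ and large $L$, the right side is at most $2$. Splitting according to whether $R\le e$, we get
$$
Q'(A)\le e\,Q''(A)+e^{1-p}\,\mathbb E_{Q''}R^p\le e\,Q(B^c)+3e^{-2L}.
$$
The claim follows from (4). ∎

**Proof of Theorem 2.** If $L<M(1+n/m)$, then by (4) the right side of (2) exceeds $1$ for large $C_2$. So assume $L\ge M(1+n/m)$, and name the classes as in Lemma 6. The later steps use fresh data, so this naming may be treated as fixed.

*Step 2.* Choose $\zeta$ so small that, by Lemmata 5(a) and 6, both impurities typically satisfy $\gamma\le\rho_2^{4/3}/36$. For an expert $i$ trained with impurity $\gamma$, put $Q_i'=\bar\gamma Q_i^\tau+\gamma P_i^\tau$.

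By concavity, $1-\rho(Q_i^\tau,Q_i')\le\gamma h_i$. The triangle inequality for $\sqrt{1-\rho}$ then gives
$$
\rho(P_i^\tau,Q_i')\le\rho_i+2\sqrt\gamma\,(1-\rho_i)\le\max\{\rho_i,\rho_2\}^{2/3}. \tag{8}
$$
The last step uses that the middle expression increases with $\rho_i$, and that $\rho^{2/3}-\rho\ge\frac13\rho^{2/3}(1-\rho)$.

*The groups.* Put $\ell_i=-\log\max\{\rho_i,\rho_2\}$. Then $\ell_i\le\ell_2$ and $\sum_i\ell_i=L+\ell_2\le2L$. With $W_g=\sum_{i\in J_g}\ell_i$,
$$
\mathbb E\sum_g(W_g-\ell_2)_+^2\le\mathbb E\sum_g\ \sum_{i\ne j\in J_g}\ell_i\ell_j\le\frac{4L^2}K .
$$
For a large absolute constant $K$, typically every $W_g\le\ell_2+L/10$. Thus $\sum_{i\notin J_g}\ell_i\ge0.9L$ for every $g$.

*Step 3.* Put $U_g=\mathbb E_Pe^{-T_g/2}$ and $V_g=\mathbb E_Qe^{T_g/2}$, so that $u(T_g)\le U_gV_g$. Condition on both batches of Step 2 as in Lemma 5(b). That lemma, Jensen's inequality, (3) and (8) give
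$$
\mathbb EU_g=\prod_{i\notin J_g}\sum_xP_i\,\mathbb E\sqrt{\check Q_i/\check P_i}\le\prod_{i\notin J_g}e^{4\tau}\rho(P_i^\tau,Q_i')\le e^{4n\tau-0.6L}.
$$
The same bound holds for $\mathbb EV_g$. So typically all $U_g,V_g\le Ce^{4n\tau-0.6L}$. By Lemma 5(a), and for large $M$, all $K$ impurities are typically at most
$$
Ce^{8n\tau-1.2L}\le e^{-1.1L}.
$$

*Step 4.* Condition on the batches of Step 3 as in Lemma 5(b). Define $Q'$ as in Lemma 7, with $\gamma_i$ the impurity of the group containing $i$. If $\hat f(x)=0$, then $\hat Q(x)/\hat P(x)\ge\theta_0$. So, as in Theorem 1,
$$
\mathbb E\,P(\hat f=0)\le\sum_xP(x)\wedge\frac1{\theta_0}\mathbb E\frac{P(x)\hat Q(x)}{\hat P(x)}\le Ce^{4n\tau}\|P^\tau\wedge Q'\|_1 . \tag{9}
$$
By Lemma 7, this is at most $Ce^{4n\tau}\mathrm{opt}^-_\tau$. The other class is symmetric, and Markov's inequality proves (2).

Finally, suppose $\mathrm{opt}^-_\tau\le m^{-2}$. By (4), $e^{-L}\le C/m$. There are two cases.

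- If $L\ge M(1+n/m)$ with $M$ large, the impurities of Step 3 are below $1/r$. They are multiples of $1/r$, so they vanish. Then $Q'=Q^\tau$, and (9) is at most $Ce^{4n\tau}\mathrm{opt}_\tau$.
- Otherwise, Lemma 9(a) and (4) give $\mathrm{opt}_\tau\ge\tau\,\mathrm{opt}^-_\tau\ge ce^{-3L}$, and the claim is trivial for large $C_2$. ∎

### 4.3 Proof of Theorem 3

We have $P_i^\tau\le(1+\tau/\varepsilon)P_i$, and likewise for $Q_i$. By Lemma 9(a),
$$
\mathrm{opt}^-_\tau\le\varepsilon^{-1}\mathrm{opt}_\tau\le\varepsilon^{-1}e^{n\tau/\varepsilon}\,\mathrm{opt}.
$$
This proves the first claim.

For the second, let constants also depend on $\varepsilon$. The last display and (4) give $\mathrm{opt}\ge ce^{-2L}$, so $L\to\infty$. We work on the typical events of Steps 1–3. The rule $\mathbf 1[T_1\ge0]$ has error at most $U_1+V_1=o(1)$, so typically $\hat\theta=\theta+o(1)$. Condition as for (9), and also on $\hat\theta$.

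Put
$$
R(x)=\frac{(1-\hat\theta)\hat Q(x)}{\hat\theta\hat P(x)}\cdot\frac{\theta P(x)}{\bar\theta Q(x)},\qquad W=\max\{R,1/R\},\qquad\nu=\frac{\theta P\wedge\bar\theta Q}{\mathrm{opt}}.
$$
If $\hat f(x)$ is the less likely label, then the larger of $\theta P(x)$ and $\bar\theta Q(x)$ is at most $W(x)$ times the smaller. Therefore
$$
\frac{\mathrm{err}(\hat f)}{\mathrm{opt}}-1\le\mathbb E_\nu(W-1).
$$

Lemma 5(b) gives $\mathbb ER(x)\le(1+o(1))\,Q'(x)/Q^\tau(x)$, uniformly in $x$. Here every $g_i=P_i^\tau/Q_i^\tau-1$ is bounded by $1/\varepsilon$ and has second moment at most $Ch_i$. So the argument for (7), applied to all coordinates with $p=L^2$, yields $\mathbb E_{Q^\tau}(Q'/Q^\tau)^p\le2$. Since $\nu\le Ce^{2L}Q^\tau$,
$$
\mathbb E_\nu\,\frac{Q'}{Q^\tau}\le\big(Ce^{2L}\big)^{1/L^2}=1+o(1).
$$

Now average over both $x\sim\nu$ and the sample. We have shown $\mathbb ER\le1+o(1)$, and symmetrically $\mathbb E[1/R]\le1+o(1)$. Since $(W-1)^2/W=R+1/R-2$, Cauchy–Schwarz gives
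$$
\mathbb E(W-1)\le\sqrt{\mathbb EW\cdot\mathbb E(R+1/R-2)}=o(1).
$$
Markov's inequality finishes the proof. ∎

### 4.4 Proof of Theorem 4

(a) Let $\delta^2=1/(1000m)$. For $z\in\{\pm1\}^n$, take $\psi_i=\eta_i=(1+z_i\delta)/2$. The class laws are then $P_z$ and $P_{-z}$. By (1) and Lemma 9(a),
$$
\mathrm{opt}^-_\tau\le\tfrac32e^{-0.4n\delta^2}\qquad\text{for }\tau\le\tfrac1{20}.
$$

Put $t=\frac18e^{-n\delta^2/4}$. For a rule $f$, let $G_f$ be the set of $z$ for which $\mathrm{err}(f)<t$. Take $z,z'\in G_f$, and let $k$ be the Hamming distance from $z$ to $-z'$. By (10),
$$
4t>P_z(f=0)+P_{-z'}(f=1)\ge\tfrac12(1-\delta^2)^k\ge\tfrac12e^{-2k\delta^2}.
$$
So $G_f$ and $-G_f=G_{1-f}$ are at distance more than $n/8$. Two subsets of the cube with the same uniform measure $\mu$ are at distance at most $\sqrt{2n\log(1/\mu)}$ (Marton, 1996). Hence $G_f\cup G_{1-f}$ has measure at most $2e^{-n/128}$.

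Draw $z$ uniformly. Compare the joint law of $z$ and the sample with the law under which all answers are fair coins. The relative entropy is at most $mn\delta^2$, so Fano's inequality gives
$$
\mathbb P\big(\mathrm{err}_\pm(\hat f)<t\big)\le\frac{n/1000+\log2}{n/128-\log2}\le\frac12 .
$$
Some fixed $z$ satisfies the same bound. Finally, $t\ge\frac1{12}e^{0.15n\delta^2}\mathrm{opt}^-_\tau$.

(b) Take $n=2k$ symmetric experts and $\varepsilon=1/(100km)$. In the first committee, the first $k$ experts are infallible and the others err with probability $\varepsilon$. In the second, the two halves are exchanged.

The input $x=1^k0^k$ has probability $\varepsilon^k/2$ in both. Its label is $1$ in the first committee and $0$ in the second. The input $1^n$ is at least as likely, and has label $1$ in both. So, according to whether $f(x)=f(1^n)$, every rule has $\mathrm{err}_\pm(f)\ge\varepsilon^k/2$ in one of the two committees.

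With probability at least $0.99$, no expert errs on the sample. Given this event, the sample has the same law in both committees. So in one of them, $\mathrm{err}_\pm(\hat f)\ge\varepsilon^k/2$ with probability at least $0.49$.

For $\tau=m^{-s}$, (1) and Lemma 9(a) give
$$
\mathrm{opt}^-_\tau\le\tau^{-1}\big(16\tau(\varepsilon+\tau)\big)^{k/2}=O\big(m^{s-(s+1)k/2}\big).
$$
This is $o(\varepsilon^k)$ once $k>2s/(s-1)$.

(c) Use the same two committees with $k=1$ and the given $\varepsilon$. They induce the same law of $X$, so in one of them $\mathrm{err}_\pm(\hat f)\ge\varepsilon/2$ with probability at least $\frac12$. Following the infallible expert gives $\mathrm{opt}_\tau\le\tau$. The sets $A=\{11\}$ and $B=\{00\}$ give $\mathrm{opt}^-_\tau\le\varepsilon+2\tau$. ∎

### 4.5 Auxiliary Lemmata

The coefficient $\rho$ is concave in each argument and multiplicative over products, and $\sqrt{1-\rho}$ is a metric. We also use
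$$
\|P\wedge Q\|_1\ge\tfrac12\rho(P,Q)^2,\qquad\rho(\mathrm{Ber}(p),\mathrm{Ber}(q))^2\ge\tfrac12\big(1-(p-q)^2\big). \tag{10}
$$
The first inequality is Le Cam's (Tsybakov, 2009, Section 2.4). The second is from Kontorovich and Avital (2025, Section 4.2).

The binomial case of the next bound is classical (Chao and Strawderman, 1972).

**Lemma 8.** *If $N$ is a sum of $r$ independent Bernoulli variables and $\mathbb EN=rp>0$, then $\mathbb E\frac1{N+1}\le\frac1{(r+1)p}$.*

**Proof.** By the AM–GM inequality,
$$
\mathbb E\frac1{N+1}=\int_0^1\mathbb Et^N\,dt\le\int_0^1(\bar p+pt)^r\,dt\le\frac1{(r+1)p}.\qquad∎
$$

**Lemma 9.** *(a) If all $\psi_i,\eta_i\in[\varepsilon,\bar\varepsilon]$, then $\mathrm{opt}^-\le\mathrm{opt}/\varepsilon$.*

*(b) Every committee satisfies $\mathrm{opt}^-\ge\frac12(\theta\wedge\bar\theta)\prod_{i\ge2}\rho(P_i,Q_i)^2$.*

**Proof.** (a) Let $t=\bar\varepsilon/\varepsilon$, $A=\{\theta P\ge t\bar\theta Q\}$ and $B=\{\bar\theta Q>t\theta P\}$. Changing one answer changes $P/Q$ by a factor of at most $t^2$, so these sets are at distance at least $2$. Each $x$ contributes at most $(1+t)(\theta P(x)\wedge\bar\theta Q(x))$ to $\theta P(A^c)+\bar\theta Q(B^c)$, and $1+t=1/\varepsilon$.

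(b) Sets at distance at least $2$ remain disjoint when the first coordinate is deleted. So $\mathrm{opt}^-$ is at least the optimal error of experts $2,\dots,n$. Now apply (10). ∎
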